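# Near-Optimal Coresets for Stochastic $k$-Center and $j$-Flat-Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic shape fitting, independent random points in $\mathbb R^d$ are given, and the cost of a shape is the expected maximum distance from a realized point to it. We study how many points a coreset needs in order to preserve the cost of every shape within a factor $1\pm\varepsilon$. For the $j$-flat-center problem with $d\ge3$, we show that the answer is $\widetilde\Theta(\varepsilon^{-(d-1)/2})$, in both the existential and the locational uncertainty model. Up to logarithmic factors, this is the number needed when there is no uncertainty. The previous bound, due to Huang and Li, was $\varepsilon^{-O(j^2d^3)}$. In the plane, uncertainty has a polynomial price: for lines in the existential model, the optimal size rises from $\Theta(\varepsilon^{-1/2})$ to $\widetilde\Theta(\varepsilon^{-4/5})$. For the $k$-center problem with $d\ge2$, we reduce the size from $O(\varepsilon^{-2d-2})$ to $\widetilde O(\varepsilon^{-d})$, and this exponent is optimal for $k>d$. The last bound follows from a general theorem that converts deterministic coresets into stochastic ones. All our coresets are subsets of the input with new probabilities.

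## 1 Introduction

A coreset is a small summary of a point set on which every candidate solution has almost its original cost. For deterministic shape fitting in fixed dimension, the right sizes have long been known. For uncertain points, the known summaries are larger by polynomial factors in $1/\varepsilon$. Some loss seems natural, since the summary has to account for exponentially many realizations. In this paper we show that for independent points the loss is only polylogarithmic, except in very low dimension. We first describe the models and the problems.

**Stochastic Geometry Models:** An *instance* is a finite set of *atoms*, partitioned into *nodes*. An atom $s$ has a location in $\mathbb R^d$, also denoted by $s$, and a probability $p_s$. The probabilities within a node sum to at most 1. Each node independently realizes at most one of its atoms, choosing $s$ with probability $p_s$.

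1. In the *existential uncertainty model*, every node has one atom.
2. In the *locational uncertainty model*, a node may have many atoms. As in [11], a node is absent if it chooses none of them.

**Stochastic $k$-Center and $j$-Flat-Center:** We identify a shape with its distance function.

**Definition 1.** For $f:\mathbb R^d\to\mathbb R_{\ge0}$, let $Z(f)$ be the maximum of $f$ over the realized atoms, or $0$ if there are none. The cost of $f$ is $G_p(f)=\mathbb E[Z(f)]$. In the stochastic $k$-center problem, $f$ is the distance to a set of $k$ points. In the stochastic $j$-flat-center problem, $f$ is the distance to a $j$-dimensional affine subspace, where $0\le j\le d-1$.

**Definition 2.** An *$\varepsilon$-coreset* for a family $\mathcal F$ is an instance with the same atoms and nodes and new probabilities $q_s$, such that
$$G_q(f)\in(1\pm\varepsilon)\,G_p(f)\qquad\text{for all } f\in\mathcal F .$$
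Its *size* is the number of atoms with $q_s>0$. A *deterministic $h$-coreset* of a finite set $X$ is a subset $S$ with $\max_X f\le(1+h)\max_S f$ for all $f\in\mathcal F$.

In the locational model, the size counts node–location pairs, and the total probability of a node may change. Throughout, $d$ and $k$ are constants, $0<\varepsilon\le 1/4$, and a tilde hides powers of $\log(1/\varepsilon)$. Running times refer to the real RAM.

### 1.1 Previous Results and Our Contributions

**Stochastic $j$-Flat-Center:** For deterministic points, an $\varepsilon$-kernel is a coreset of the optimal size $O(\varepsilon^{-(d-1)/2})$ [2, 9, 23]. Huang, Li, Phillips and Wang [14] extended kernels to the expected directional width of stochastic points. Their extension to shapes such as cylinders requires all probabilities to be bounded away from zero. For flats, Huang and Li [13] removed that requirement, using a weighted collection of point sets of total size $\varepsilon^{-O(j^2d^3)}$. Our main result gives the correct exponent.

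**Theorem 3.**

1. Let $d\ge3$. Every instance, in either model, has an $\varepsilon$-coreset of size $\widetilde O(\varepsilon^{-(d-1)/2})$ for all flats of all dimensions simultaneously. For each $j$, size $\Omega(\varepsilon^{-(d-1)/2})$ is necessary in the worst case.
2. Let $d=2$. Every instance in the existential model has such a coreset of size $\widetilde O(\varepsilon^{-4/5})$. For $j=1$, size $\Omega(\varepsilon^{-4/5})$ is necessary in the worst case.

The coresets can be computed in polynomial time.

**Stochastic $k$-Center:** Deterministic coresets have size $O(\varepsilon^{-d})$ [4]. Huang and Li [13] proved that a stochastic instance can be summarized by $O(\varepsilon^{-d-2})$ weighted sets of $O(\varepsilon^{-d})$ points each. Their algorithm lists candidates, one of which is such a summary.

**Theorem 4.** Let $d\ge2$. Every instance, in either model, has an $\varepsilon$-coreset of size $\widetilde O(\varepsilon^{-d})$ for the $k$-center problem, computable in polynomial time. For $k>d$, size $\Omega(\varepsilon^{-d})$ is necessary in the worst case.

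The upper bound is a special case of the following theorem.

**Theorem 5.** Let $\alpha\ge2$, and let $\mathcal F$ be a family of nonnegative functions. Suppose that for every set of $n\ge2$ points with positive weights $p_s$:

1. for all $0<h\le1$, there is a deterministic $h$-coreset of size $O(h^{-\alpha})$;
2. there are $n^{O(1)}$ distinct sets $\{s: p_s(f(s)-t)>r\}$ with $f\in\mathcal F$ and $t,r\ge0$;
3. the *sensitivities* $\sup_{f\in\mathcal F}\ p_sf(s)/\sum_{s'}p_{s'}f(s')$ sum to $O(1)$.

Then every instance, in either model, has an $\varepsilon$-coreset for $\mathcal F$ of size $\widetilde O(\varepsilon^{-\alpha})$.

Conditions 2 and 3 are versions of the usual hypotheses for coresets of weighted sums. Weighted sums are the limiting case of our objective as the probabilities tend to zero.

Some gaps remain. For lines in the plane under the locational model, Theorem 3 only places the exponent between $4/5$ and $1$, the latter by viewing the plane inside $\mathbb R^3$. We also do not determine the exponent for $(d,j)=(2,0)$, or for $k$-center with $2\le k\le d$. We have not optimized the running times.

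**Our techniques:** Storing a sample of compressed realizations multiplies the deterministic size by about $\varepsilon^{-2}$. To avoid this factor, we change the probabilities directly. In each round we take many atoms of similar probability $w$, delete a constant fraction of them, and reweight the others. For any one shape, only about $1/w$ of these atoms matter, namely the farthest ones. We freeze about $1/w$ layers of deterministic coresets, after which every other atom has little effect on the maximum. Large $w$ makes the rounding coarse, but it also makes this effect small. The two factors balance when $\alpha\ge2$, which proves Theorem 5.

For flats, this argument suffices only when $d\ge5$. To go lower, we show that a nonnegative convex function that vanishes on most of a point set is very close to a fixed subspace of small dimension (Lemma 13). The difficulty is that a ball or a cylinder can approach the point set in many places at once. We handle this by an induction on scales, using economical coverings of convex bodies. We then change the probabilities orthogonally to the subspace.

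Several ingredients are borrowed. Peeling of coresets comes from Agarwal, Har-Peled and Yu [3], and was used to bound sensitivities in [22]. Repeated halving by low-discrepancy colorings is classical [20]. Cancelling affine functions on small cells is the method of Bourgain and Lindenstrauss [6] and Matoušek [19] for zonoids. The separate treatment of atoms of small total probability appears in [13, 21].

### 1.2 Other Related Work

Stochastic $k$-center was introduced by Cormode and McGregor [10]. Guha and Munagala [12] gave a constant-factor approximation in general metrics. Approximation schemes for one center are given in [15, 21]. Gelten, Monemizadeh, Müller and Munteanu [11] recently obtained a near-linear-time scheme for fixed $k$ in any dimension. The expected maximum is a monotone norm of the distances, so the scheme of Abbasi et al. [1] also applies. These algorithms return one good solution, whereas a coreset preserves the cost of all solutions. Coresets for the related ordered $k$-median objective are studied in [8].

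## 2 Preliminaries

**The objective.** For a set $R$ of atoms, write $p(R)=\sum_{s\in R}p_s$. The probability that no atom of $R$ is realized is
$$H_p(R)=\prod_{\text{nodes } v}\bigl(1-p(R\cap v)\bigr)\le e^{-p(R)} .$$
With $R_t=\{s:f(s)>t\}$, we have
$$G_p(f)=\int_0^\infty\bigl(1-H_p(R_t)\bigr)\,dt. \tag{1}$$
Since $1-e^{-x}\ge x/(1+x)$, it follows that for every set $U$ of atoms,
$$\frac{1}{1+p(U)}\sum_{s\in U}p_sf(s)\ \le\ G_p(f)\ \le\ \sum_s p_sf(s). \tag{2}$$

**Partial coloring.** For positive weights $\omega$ on $U$, a vector $g\in\mathbb R^U$ and a subspace $W\subseteq\mathbb R^U$, let
$$\operatorname{dist}_\omega(g,W)=\min_{u\in W}\Bigl(\sum_{s\in U}\omega_s^2\,(g(s)-u(s))^2\Bigr)^{1/2}.$$
We omit the subscript for unit weights.

**Lemma 6** ([17, 18]). There is an absolute constant $\beta>0$ with the following property. Let $|U|$ be sufficiently large, let $\dim W\le2\beta|U|$, and let $M\ge2$ *test vectors* be given. One can compute in polynomial time a vector $\Delta\perp W$ such that $|\Delta_s|\le\omega_s$ for all $s$, $\Delta_s=-\omega_s$ for at least $|U|/4$ elements, and
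$$|\langle\Delta,g\rangle|\le O(\sqrt{\log M})\operatorname{dist}_\omega(g,W)\quad\text{for every test vector } g .$$

*Proof.* The cited theorem says the following. If $c_i\ge0$ and $\sum_ie^{-c_i^2/16}\le|U|/64$, then for any vectors $v_i$ one can find $\chi\in[-1,1]^U$ with at least half of its entries in $\{\pm1\}$ and $|\langle\chi,v_i\rangle|\le O(c_i)\|v_i\|$. Apply it with $c_i=0$ to the coordinatewise products $\omega u$, for $u$ in a basis of $W$. Apply it at the same time with $c_i=4\sqrt{\ln M}$ to $\omega(g-u_g)$, where $u_g\in W$ is closest to $g$. Take $\Delta=\omega\chi$ or $\Delta=-\omega\chi$. ∎

**Kernels and coverings.** We use two results from convex approximation.

**Lemma 7** ([9, 23]). For $0<h<1$, every finite $X\subset\mathbb R^d$ has an *$h$-kernel* of size $O(h^{-(d-1)/2})$, computable in polynomial time. This is a subset whose width in every direction is at least $1-h$ times the width of $X$.

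**Lemma 8** (Arya, da Fonseca and Mount [5]). Fix $c\ge2$. Let $K\subset\mathbb R^d$ be a convex body, let $0<h\le1$, and let $K^+$ be the dilate of $K$ by $1+h$ about its centroid. Then $K$ can be covered by $O(h^{-(d-1)/2})$ centrally symmetric convex bodies whose dilates by $c$ about their centers lie in $K^+$.

**Frames and peeling.** A *frame* of a finite set of vectors is a basis of their span, chosen from the set, of maximum volume. By Cramer's rule, every vector of the set is a combination of the frame with coefficients in $[-1,1]$. A frame of a set of points is a frame of the vectors $\hat s=(s,1)\in\mathbb R^{d+1}$.

To *peel $m$ layers* is to remove a subset of a specified kind, such as a kernel or a frame, and to repeat on what remains, $m$ times in all. If fewer than $m$ elements have some property, then some layer contains none of them.

## 3 Stochastic Minimum $k$-Center

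In this section we prove Theorem 5 and deduce the upper bound of Theorem 4. The construction proceeds in rounds, and Section 4 uses the same rounds.

### 3.1 One round

Assume that $\mathcal F$ has deterministic $h$-coresets of size $O(h^{-\alpha})$, for now with any $\alpha>0$. Let $n$ be the number of atoms of positive probability at the start of the round. We assume that $n$ exceeds a large constant, and we put $\ell=\log_2n$. We write $A\lesssim B$ for $A\le\ell^{O(1)}B$.

**Step 1: Reducing the total probability.**

**Lemma 9.** Suppose that deterministic $h$-coresets have size at most $N$, where $h\le1$, and let $L\ge1$. There are probabilities $p'\le p$ of total at most $LN$ such that, for all $f\in\mathcal F$,
$$G_{p'}(f)\le G_p(f)\le(1+h+4e^{-L})\,G_{p'}(f).$$

*Proof.* Start from $p'=0$, and call $s$ *open* while $p'_s<p_s$. Take a deterministic $h$-coreset of the open atoms. Raise $p'$ at unit speed on its members until one of them closes, and repeat. Stop at time $L$, or when no atom is open. There are at most $n$ iterations, and the total of $p'$ is at most $LN$.

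If no atom is open at the end, then $p'=p$. Otherwise, let $M$ be the maximum of $f$ on the atoms still open. Every coreset that we used contains an atom with $f\ge M/(1+h)$, so such atoms have $p'$-probability at least $L$ in total. Hence the maximum $Z'$ under $p'$ is at least $M/(1+h)$ with probability at least $1-e^{-L}$. In particular, $M\le4G_{p'}(f)$.

Couple the instances by keeping a realized atom $s$ with probability $p'_s/p_s$. Then $Z'\le Z\le\max(Z',M)$, and therefore $\mathbb E Z\le(1+h)\mathbb EZ'+e^{-L}M$. ∎

We apply the lemma with $L=2\ell$ and $h=(\ell^4/n)^{1/\alpha}$, and call the result $p$ again. The relative error is $\lesssim n^{-1/\alpha}+n^{-2}$, and the total probability is now $O(n/\ell^3)$. If at most $n/2$ atoms remain, the round ends.

**Step 2: Choosing the atoms to change.** Put the atoms with $0<p_s\le1/n$ in one class, and classify the others by the dyadic interval containing $p_s$. Let $U$ be a largest class, so that $|U|=\Omega(n/\ell)$. Let $w=\max_{s\in U}p_s$. We define an integer $m$ and, for each $f$, a threshold $T=T(f)$.

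- $U$ is *light* if $w|U|\le\ell^3$. Put $m=|U|$ and $T=0$.
- Otherwise $U$ is *heavy*, and $p_s>w/2$ on $U$. Put $m=\lceil\ell^2/w\rceil$, so that $\ell^2\le m\le2|U|/\ell$. Let $T$ be the $m$-th largest value of $f$ on $U$. Fewer than $m$ atoms of $U$ have $f>T$.

Write $G=G_p(f)$. In both cases,
$$w\le 1/2,\qquad mw\lesssim1,\qquad |R_T\cap U|\le m,\qquad T\le2G. \tag{3}$$
In the heavy case, the first bound holds because $w|U|/2\le p(U)=O(n/\ell^3)$. The last one holds because the atoms with $f\ge T$ have total probability at least $\ell^2/2$.

**Step 3: Changing the probabilities.** Depending on the problem, we will choose a *frozen* set $U_0\subseteq U$, a subspace $W$ with $\mathbb R^{U_0}\subseteq W\subseteq\mathbb R^U$ and $\dim W\le\beta|U|$, and $n^{O(1)}$ test vectors. Add to $W$ the indicators $1_{U\cap v}$ of the $o(|U|)$ nodes with $p(v)>1/2$. Apply Lemma 6 with $\omega=p$, and let $\lambda=O(\sqrt\ell)$ be the factor in its conclusion. Extend $\Delta$ by zero and put $q=p+\Delta$.

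We have $0\le q\le2p$, and the nodes with $p(v)>1/2$ keep their total probability. So $q$ is a valid instance. It has lost $\Omega(n/\ell)$ atoms, and it agrees with $p$ on $U_0$.

A *part* is either $U$ or a set $U\cap v$ for a node $v$. The *range tests* of $f$ are the restrictions to $U$ of the following vectors, for all sets $R=R_t$ with $t\ge0$ and all nodes $v$:
$$1_R,\qquad 1_{R\cap v},\qquad u_R=\sum_{v':\,p(R\cap v')\le1/2}\frac{1_{R\cap v'}}{1-p(R\cap v')} .$$

**Lemma 10.** Suppose that the test vectors include the range tests of $f$, and that for some $\eta\ge n^{-2}$:

- (A) $|\langle\Delta,(f-t)_+1_Y\rangle|\le\eta\,(G+t)$ for every $t\ge T$ and every part $Y$;
- (B) $\sum_{s\in U\setminus U_0}p_s^2\,(f(s)-T)_+\le\eta\,G$.

Then $|G_q(f)-G|\lesssim\eta\,G$.

*Proof.* By (1), we must bound the integral of $H_p(R_t)-H_q(R_t)$.

*The range $t<T$.* Here $U$ is heavy and $m'=|R_t\cap U|\ge m\ge\ell^2$. Thus $|\Delta(R_t)|\le\lambda w\sqrt{m'}\le wm'/4$. Both $p(R_t)$ and $q(R_t)$ are therefore at least $wm'/4\ge\ell^2/4$. This range contributes at most $Te^{-\ell^2/4}\le\eta G$.

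*Linearization for $t\ge T$.* Put $x_v=p(R_t\cap v)$ and $\Delta_v=\Delta(R_t\cap v)$, and define
$$\phi_t(z)=\prod_v(1-x_v-z\Delta_v),\qquad \sigma_t=|\langle\Delta,u_{R_t}\rangle|+\Bigl(\sum_v\Delta_v^2\Bigr)^{1/2}.$$
Then $\phi_t(0)=H_p(R_t)$ and $\phi_t(1)=H_q(R_t)$. Let $z$ be complex with $|z|\le1/(2\sigma_t)$. A factor with $x_v>1/2$ has modulus at most 1. Any other factor has modulus at most
$$|1-\zeta_v|\le\exp\bigl(-\operatorname{Re}\zeta_v+|\zeta_v|^2/2\bigr),\qquad \zeta_v=\frac{z\Delta_v}{1-x_v}.$$
Over these factors, $|\sum_v\zeta_v|\le1/2$ and $\sum_v|\zeta_v|^2\le1$. Hence $|\phi_t(z)|\le e$. By Cauchy's estimate, the coefficient of $z^i$ in $\phi_t$ is at most $e(2\sigma_t)^i$ in absolute value. It follows that
$$|\phi_t(1)-\phi_t(0)-\phi_t'(0)|=O(\sigma_t^2).$$
Indeed, for $\sigma_t\le1/4$ we sum the series, and otherwise we use $\phi_t(0),\phi_t(1)\in[0,1]$.

The range tests give $\sigma_t^2\le9\lambda^2\sum_{s\in R_t\cap(U\setminus U_0)}p_s^2$. So $\int_T^\infty\sigma_t^2\,dt\lesssim\eta G$ by (B).

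*The linear term.* Let $Z_{-v}$ be the maximum of $f$ under $p$ when node $v$ is ignored. Since $-\phi_t'(0)=\sum_v\Delta_v\Pr[Z_{-v}\le t]$,
$$-\int_T^\infty\phi'_t(0)\,dt=\mathbb E\sum_v\sum_{s\in v}\Delta_s\bigl(f(s)-\max(T,Z_{-v})\bigr)_+ .$$
Fix a realization and put $t_1=\max(T,Z)$. We have $\max(T,Z_{-v})=t_1$ for all nodes except possibly one node $v^*$, for which the value is some $t_2\in[T,t_1]$. The double sum therefore equals
$$\langle\Delta,(f-t_1)_+\rangle+\langle\Delta,(f-t_2)_+1_{v^*}\rangle-\langle\Delta,(f-t_1)_+1_{v^*}\rangle .$$
By (A), its absolute value is at most $3\eta(G+t_1)$. Finally, $\mathbb E\,t_1\le T+G\le3G$. ∎

**Iterating the rounds.** Suppose that each round has relative error $\lesssim n^{-\gamma}$ for a constant $\gamma>0$. We run rounds while $n>n_1$. Every $O(\ell)$ rounds halve $n$, so the errors sum to $n_1^{-\gamma}\log^{O(1)}n_1$. For a suitable $n_1=\widetilde O(\varepsilon^{-1/\gamma})$, this sum is at most $\varepsilon/2$. We obtain an $\varepsilon$-coreset of size $\widetilde O(\varepsilon^{-1/\gamma})$.

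### 3.2 Proof of Theorems 4 and 5

*Proof of Theorem 5.* We first choose $U_0$ of size at most $\beta|U|$ so that, for every $f$, the number $r_f=\max_{s\in U\setminus U_0}p_s(f(s)-T)_+$ satisfies
$$r_f\sqrt m\lesssim n^{-1/\alpha}G. \tag{4}$$

If $U$ is light, we freeze the $\lfloor\beta|U|\rfloor$ atoms of largest sensitivity within $U$. The others have sensitivity $O(1/|U|)$. By (2), $r_f\lesssim G/n$, and so $r_f\sqrt m\lesssim n^{-1/2}G$.

If $U$ is heavy, we peel and freeze $m$ layers of deterministic $h$-coresets. We choose $h=O((m/|U|)^{1/\alpha})$ so that they contain at most $\beta|U|$ atoms. Some layer has $f\le T$ throughout, so $f\le(1+h)T$ on $U\setminus U_0$. By (3),
$$r_f\sqrt m\le whT\sqrt m\lesssim m^{1/\alpha-1/2}\,n^{-1/\alpha}G .$$
Since $\alpha\ge2$, (4) holds in both cases.

Let $W=\mathbb R^{U_0}$. As test vectors, take all range tests and all vectors $1_{S\cap Y}/p$, where $S$ is a set from condition 2 and $Y$ is a part. There are $n^{O(1)}$ of them. For $t\ge T$, put $S_r=\{s:p_s(f(s)-t)>r\}$. On $U\setminus U_0$ we have $(f-t)_+=\int_0^{r_f}(1_{S_r}/p)\,dr$, and $|S_r\cap U|\le m$. Hence
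$$|\langle\Delta,(f-t)_+1_Y\rangle|\le\lambda r_f\sqrt m .$$
The sum in (B) is at most $mw\,r_f\lesssim r_f$. By Lemma 10, the round has relative error $\lesssim n^{-1/\alpha}$, which proves the theorem. ∎

*Proof of the upper bound in Theorem 4.* Condition 1 holds with $\alpha=d$ [4]. For centers $c_1,\dots,c_k$, a set in condition 2 is determined by the signs of the $nk$ polynomials $\|s-c_i\|^2-(t+r/p_s)^2$ in $dk+2$ variables. So there are $n^{O(1)}$ such sets, and they can be listed in polynomial time. Condition 3 is the $O(k)$ bound on the total sensitivity of $k$-median [16]. That proof gives upper bounds on the sensitivities, with sum $O(k)$, from any constant-factor solution. We use these bounds when freezing atoms. Thus every round takes polynomial time. ∎

## 4 Stochastic Minimum $j$-Flat-Center

Let $\mathcal F$ consist of all functions $f(x)=\|B\hat x\|$ with $B\in\mathbb R^{d\times(d+1)}$. It contains the distance function of every flat. Each $f\in\mathcal F$ is a maximum of absolute values of affine functions. So for $h\le1/4$, an $h$-kernel is a deterministic $O(h)$-coreset, and Section 3.1 applies with $\alpha=(d-1)/2$. Put
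$$\tau=\begin{cases}3/4,&d=2,\\ 1/(d-1),&d\ge3,\end{cases}\qquad\quad \gamma=\min\Bigl\{\frac1\alpha,\ \frac12+\tau\Bigr\}=\begin{cases}5/4,&d=2,\\ 2/(d-1),&d\ge3.\end{cases}$$
Note that $\tau<1/\alpha$. Our goal is a round with relative error $\lesssim n^{-\gamma}$.

### 4.1 Approximating convex functions by a subspace

A *box* $Q$ is an affine image of $[-1,1]^d$, possibly degenerate, and $2Q$ is the corresponding image of $[-2,2]^d$. A function is *admissible* for $Q$ if it is convex on $2Q$ with values in $[0,1]$. By pulling back along the affine map, we may assume in proofs that $Q=[-1,1]^d$. An admissible function is then 2-Lipschitz on $\frac32Q$ in the maximum norm.

In the next three lemmas, $X$ is a set of $N\le n$ atoms placed in a box $Q$. A part of $X$ is $X$ itself or, **only if $d\ge3$**, the intersection of $X$ with a node. This convention holds for the rest of Section 4. All constructions take polynomial time.

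**Lemma 11.** For every $b>0$ there is a subspace $W\subseteq\mathbb R^X$ of dimension at most $b$ such that, for every admissible $\psi$ and every part $Y$,
$$\operatorname{dist}(\psi1_Y,W)^2=O(\ell\,N\,b^{-2\tau}).$$

*Proof.* First consider $Y=X$. If $b$ is below a large constant, take $W=\{0\}$. If $b\ge N$, take $W=\mathbb R^X$. Assume that neither holds.

Let $C$ be a dyadic subcube of $Q$ with center $c$ and side $\rho\le1/(2d)$. Let $e(C)$ be the maximum difference on $C$ between $\psi$ and a supporting affine function at $c$. The Lipschitz bound gives $e(C)=O(\rho)$. Also, $C$ lies in the convex hull of the points $c\pm d\rho\,\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. By convexity,
$$e(C)\le\sum_{i=1}^d\bigl[\psi(c+d\rho\,\mathbf e_i)+\psi(c-d\rho\,\mathbf e_i)-2\psi(c)\bigr].$$
Along a row of cubes in direction $\mathbf e_i$, the $i$-th terms telescope to $O(\rho)$. There are $O(\rho^{1-d})$ rows. Therefore
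$$\sum_{C\text{ of side }\rho}e(C)^2=O(\rho^{3-d}). \tag{5}$$

Let $g=\lceil(2d+2)N/b\rceil$. Choose a dyadic $\delta=\Theta(b^{-1/d})$ so that there are at most $b/(2d+2)$ cubes of side $\delta$. Process the dyadic cubes in order of increasing side, from $\Theta(1/b)$ up to $\delta$. In each cube, form as many groups of $g$ ungrouped atoms as possible. In each cube of side $\delta$, the leftover atoms form one more group. There are at most $b/(d+1)$ groups. Let $W$ consist of the functions that are affine on each group.

A group formed in $C$ contributes at most $g\,e(C)^2$ to the squared distance. The finest level contributes $O(g/b)$ in total. At any other level, each cube forms $O(1)$ groups, because each of its children leaves fewer than $g$ atoms. By (5), that level contributes
$$O\bigl(g\min\{\rho^{3-d},\,b\rho^2\}\bigr)=O(g\,b^{1-2\tau}).$$
For $d=2$, the last step uses $\rho\le\delta$. For $d\ge3$, it follows by comparing $\rho$ with $b^{-1/(d-1)}$. There are $O(\ell)$ levels and $g=O(N/b)$, so the claim holds for $Y=X$.

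For $d\ge3$, apply this result to $X$ with budget $b/2$, and to each other nonempty part $Y$ with budget $b|Y|/(2N)$. Add the subspaces. The bound for $Y$ is $O(\ell Nb^{-2\tau}(|Y|/N)^{1-2\tau})$, which suffices since $\tau\le1/2$. ∎

The next lemma splits $X$ into pieces around which every function of small support is small.

**Lemma 12.** For all integers $m,J\ge1$, we can partition $X$ into a set $X_0$ of size at most $mJ$ and at most $J$ pieces $X_i$, each of size at most $3N/J$. Each piece $X_i$ lies in a box $Q_i$ with $2Q_i\subseteq2Q$. Every admissible $\psi$ that is positive on fewer than $m$ atoms of $X$ satisfies
$$\psi\le\Lambda J^{-1/\alpha}\quad\text{on each } 2Q_i,\qquad\text{where }\Lambda=O(\ell^{1/\alpha}).$$

*Proof.* If $N\le mJ$, take $X_0=X$. Otherwise put $h=(C\ell/J)^{1/\alpha}$ for a large constant $C$. If $h$ exceeds a small constant, split $X$ evenly into $J$ pieces and take $Q_i=Q$. So assume that $h$ is small.

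Peel $m$ layers of $h$-kernels. Let $X_0$ be their union, which has size at most $mJ$. Let $X'=X\setminus X_0$ and $K=\operatorname{conv}(X')+hQ$, and let $K^+$ be as in Lemma 8. The function $\psi$ vanishes on some layer, and hence on the convex hull of that layer. The layer is a kernel of a superset of $X'$, so every point of $K^+$ is within distance $O(h)$ of this hull. Thus $K^+\subseteq\frac32Q$, and $\psi=O(h)$ on $K^+$.

Apply Lemma 8 with $c=4d+1$. For each body $S$ of the covering that meets $X'$, take a frame $s_0,\dots,s_a$ of $X'\cap S$. The box
$$s_0+\sum_{i=1}^a[-1,1]\,(s_i-s_0) \tag{6}$$
contains $X'\cap S$. Its double lies in the dilate of $S$ by $4d+1$, and hence in $K^+$. So $X'$ is covered by $O(h^{-\alpha})$ boxes of the form (6) whose doubles lie in $K^+$. There are polynomially many boxes of this form, and greedy set cover finds a cover by $O(\ell h^{-\alpha})\le J/2$ of them.

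Assign each atom of $X'$ to one box that contains it. Cut each resulting set into as few pieces as possible of size at most $\lceil2N/J\rceil\le3N/J$. This gives at most $J$ pieces. ∎

We now improve Lemma 11 so that the error is proportional to the size of the support.

**Lemma 13.** There is a number $A=\ell^{O(1)}$ with the following property. For every $X$ and every $b>0$, there is a subspace $W\subseteq\mathbb R^X$ of dimension at most $b$ such that, for every admissible $\psi$ and every part $Y$,
$$\operatorname{dist}(\psi1_Y,W)^2\le A\,\kappa\,N\,b^{-1-2\tau},\qquad\text{where }\kappa=|\{s\in X:\psi(s)>0\}| .$$

*Proof.* Since $\tau<1/\alpha$, we can fix an integer $J=\ell^{O(1)}$ with $J\ge6$ and
$$3^{2+2\tau}\Lambda^2J^{2\tau-2/\alpha}\le1. \tag{7}$$
Let $A=C\ell J$ for a large constant $C$. We use induction on $N$, with $\ell$, $J$ and $A$ fixed.

Put $m=\lfloor b/(3J)\rfloor$. Start with the subspace of Lemma 11 for the budget $b/3$. If $m\ge1$, also apply Lemma 12, and add $\mathbb R^{X_0}$. The pieces have size at most $N/2$. For each of them, add the subspace given by induction for the budget $b/(3J)$. The total dimension is at most $b$.

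If $\kappa=0$, there is nothing to prove. If $\kappa\ge\max(m,1)$, then $\kappa\ge b/(6J)$, and the claim follows from Lemma 11 and the choice of $A$.

Otherwise $1\le\kappa<m$. Then $\psi/(\Lambda J^{-1/\alpha})$ is admissible for every $Q_i$. Let $\kappa_i$ count the atoms of $X_i$ on which $\psi>0$. The pieces are disjoint, so
$$\operatorname{dist}(\psi1_Y,W)^2\le\Lambda^2J^{-2/\alpha}\sum_iA\,\kappa_i\,\frac{3N}{J}\Bigl(\frac b{3J}\Bigr)^{-1-2\tau}\le A\,\kappa\,N\,b^{-1-2\tau}$$
by (7). ∎

We return to the set $U$ chosen in Step 2.

**Lemma 14** (main lemma). One can compute $U_0$ and $W$, with $\mathbb R^{U_0}\subseteq W$ and $\dim W\le\beta|U|$, such that for every $f\in\mathcal F$:

- (a) $\operatorname{dist}_p((f-t)_+1_Y,W)\lesssim n^{-\gamma}(G+t)$ for every $t\ge T$ and every part $Y$;
- (b) if $d\ge3$, then $\sum_{s\in U\setminus U_0}p_s^2(f(s)-T)_+\lesssim n^{-\gamma}G$;
- (c) if $d=2$, then $\int_T^\infty\operatorname{dist}_p(1_{R_t},W)^2\,dt\lesssim n^{-\gamma}G$.

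For (c), we will divide $U\setminus U_0$ into cells and put their indicators in $W$. Let $t_s$ be the minimum of $f$ on the cell of $s$. Approximating $1_{R_t}$ by the indicator of $\{s:t_s>t\}$ shows that the integral in (c) is at most
$$\sum_{s\in U\setminus U_0}p_s^2\bigl(f(s)-\max(T,t_s)\bigr)_+ . \tag{8}$$
We prove the lemma in two cases.

### 4.2 Case 1: $U$ is light

The atoms may be arbitrarily far apart, so we work with the vectors $y_s=p_s\hat s\in\mathbb R^{d+1}$. Peel $\lfloor\beta|U|/(3d+3)\rfloor$ layers of frames of these vectors, and let $U_0$ be their union. Let $P$ be the parallelotope of all $[-1,1]$-combinations of a frame of the remaining vectors.

For $f(x)=\|B\hat x\|$ and $t\ge0$, consider the seminorm $\nu_t(y)=\|By\|+t|y_{d+1}|$. By (2) and $p(U)\le\ell^3$,
$$\sum_{s\in U}\nu_t(y_s)=\sum_{s\in U}p_s(f(s)+t)\lesssim G+t .$$
So the sum over some layer is $\lesssim(G+t)/n$. Every remaining vector is a $[-1,1]$-combination of that layer. Hence
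$$\nu_t\lesssim(G+t)/n\quad\text{on }2P. \tag{9}$$

For $s\in U\setminus U_0$, write $y_s=r_sz_s$, where $0<r_s\le1$ and $z_s$ lies on a facet of $P$. There are at most $2d+2$ facets, and each is a box whose double lies in $2P$. The function $\psi_t(y)=(\|By\|-t\,y_{d+1})_+$ is convex and lies between $0$ and $\nu_t$. By homogeneity,
$$p_s(f(s)-t)_+=r_s\psi_t(z_s).$$

Assign each atom to one facet containing $z_s$. Apply Lemma 11 on each facet, with the atoms placed at the points $z_s$ and with budget $\beta|U|/(6d+6)$. For every vector $u$ of the resulting subspaces, put $s\mapsto r_su(s)/p_s$ in $W$. Add $\mathbb R^{U_0}$. Since $r_s\le1$, (9) gives
$$\operatorname{dist}_p((f-t)_+1_Y,W)\lesssim\frac{G+t}{n}\,n^{1/2-\tau}\le n^{-\gamma}(G+t).$$
This is (a). The sum in (b) is at most $w\sum_{s\in U}p_sf(s)\lesssim G/n$, and $\gamma\le1$ when $d\ge3$.

For (c), divide each facet by a uniform grid, using $\Theta(|U|)$ cells and at most $\beta|U|/3$ in total. Let $s'$ minimize $f$ in the cell of $s$. Then $\psi_{t_s}(z_{s'})=0$, and $z_s-z_{s'}\in O(|U|^{-1/2})\,P$. By (9) and $t_s\le f(s)$,
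$$p_s(f(s)-t_s)\le\psi_{t_s}(z_s)\le\nu_{t_s}(z_s-z_{s'})\lesssim n^{-3/2}(G+f(s)).$$
Multiplying by $p_s$ and summing shows that (8) is $\lesssim n^{-3/2}G$.

### 4.3 Case 2: $U$ is heavy

Peel $m$ layers of frames of the points of $U$, and let $X$ be what remains. Some layer has $f\le T$ throughout, so $f\le(d+1)T$ on $X$. Let $Q$ be the box (6) of a frame of $X$. Then $X\subseteq Q$, and $f\le C_0T$ on $2Q$, where $C_0=(4d+1)(d+1)$.

Apply Lemma 12 to $X$ with this $m$ and with $J=\lfloor\beta|U|/(4m)\rfloor$. The pieces have size $O(m)$. Let $U_0$ consist of the peeled frames and $X_0$. Let $W$ be spanned by:

- $\mathbb R^{U_0}$;
- for each piece, the subspace of Lemma 13 with budget $m$;
- for each piece, the cell indicators of a uniform grid on $Q_i$ with $\Theta(m)$ cells, and at most $m$.

Then $\dim W\le(d+1)m+3mJ\le\beta|U|$.

If $T=0$, then $f$ vanishes on $X$ and the lemma is trivial. Otherwise, for $t\ge T$, the function $\psi_t=(f-t)_+/(C_0T)$ is admissible for $Q$ and positive on fewer than $m$ atoms. By Lemma 12, on every $2Q_i$ we have
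$$\psi_t\le h:=\Lambda J^{-1/\alpha}\lesssim(m/n)^{1/\alpha}\le(m/n)^{\gamma}.$$
Apply Lemma 13 to $\psi_t/h$ on each piece, and add the squared errors. The supports have total size less than $m$, so the unweighted squared error for $\psi_t1_Y$ is $\lesssim h^2m^{1-2\tau}$. By (3),
$$\operatorname{dist}_p((f-t)_+1_Y,W)\lesssim w\,T\,h\,m^{1/2-\tau}\lesssim G\,m^{\gamma-1/2-\tau}\,n^{-\gamma}\le n^{-\gamma}G .$$
This is (a). For $d\ge3$, the sum in (b) is $O(w^2m\,hT)\lesssim G\,m^{\gamma-1}n^{-\gamma}\le n^{-\gamma}G$.

For $d=2$, the function $\psi_T$ varies by $O(hm^{-1/2})$ within a cell, since $\psi_T/h$ is admissible for $Q_i$. Fewer than $m$ terms of (8) are nonzero. So (8) is $O(w^2m\cdot Thm^{-1/2})\lesssim G\,m^{\gamma-3/2}n^{-\gamma}\le n^{-\gamma}G$. This proves Lemma 14. ∎

### 4.4 Proof of the upper bounds in Theorem 3

**Finitely many shapes suffice.** Both $G_p$ and $G_q$ are seminorms of the matrix $B$. Define the Euclidean seminorm $\|B\|_*=(\sum_sp_s^2\|B\hat s\|^2)^{1/2}$. Whenever $q\le2p$, we have
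$$n^{-1/2}\|B\|_*\le G_p(B),\qquad \max\{G_p(B),G_q(B)\}\le2n^{1/2}\|B\|_* .$$
Take an $n^{-4}$-net $\mathcal N$ of size $n^{O(1)}$ of the unit sphere of $\|\cdot\|_*$, modulo its kernel. By these inequalities, relative error $\eta$ on $\mathcal N$ implies relative error $O(\eta+n^{-3})$ on all of $\mathcal F$.

In Step 3, we use $U_0$ and $W$ from Lemma 14. For each $f\in\mathcal N$, we take its range tests and the vectors $(f-t)_+1_Y$, where $Y$ is a part and $t$ is either $T$ or a value $f(s)>T$. The function $t\mapsto\langle\Delta,(f-t)_+1_Y\rangle$ is linear between these values and vanishes after the last one. So Lemma 14(a) gives (A) for all $t\ge T$, with $\eta\lesssim n^{-\gamma}$.

**Dimension $d\ge3$, both models.** Lemma 14(b) gives (B). By Lemma 10, the round has relative error $\lesssim n^{-2/(d-1)}$. Iterating gives a coreset of size $\widetilde O(\varepsilon^{-(d-1)/2})$.

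**Dimension $d=2$, existential model.** Here the second-order bound of Lemma 10 is too weak, and we change variables. In Step 3, use the weights $\omega_s=-\ln(1-p_s)$, which lie in $[p_s,2p_s]$ by (3). For $s\in U$, put $q_s=1-e^{-\omega_s-\Delta_s}$. Again $0\le q\le2p$, and a quarter of $U$ disappears. Now $H_q(R)=H_p(R)e^{-\Delta(R)}$. Both $H_p(R)$ and $H_q(R)$ are at most 1, so Taylor's theorem gives
$$|H_p(R)-H_q(R)-H_p(R)\Delta(R)|\le\Delta(R)^2/2 .$$

For $t<T$, both $\omega(R_t\cap U)$ and $(\omega+\Delta)(R_t\cap U)$ are at least $\ell^2/4$, as in Lemma 10. So this range is negligible. For $t\ge T$, the linear term is
$$\int_T^\infty H_p(R_t)\Delta(R_t)\,dt=\mathbb E\bigl\langle\Delta,(f-\max(T,Z))_+\bigr\rangle .$$
By (A) with $Y=U$, its absolute value is $\lesssim n^{-\gamma}G$. The range tests and Lemma 14(c) give $\int_T^\infty\Delta(R_t)^2\,dt\lesssim n^{-\gamma}G$. So the round has relative error $\lesssim n^{-5/4}$. Iterating gives a coreset of size $\widetilde O(\varepsilon^{-4/5})$. ∎

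## Appendix A. Proof of the Lower Bounds

We may assume that $\varepsilon$ is small. The first two constructions are standard, and all their probabilities equal 1.

**Flats.** Take $\Omega(\varepsilon^{-(d-1)/2})$ points on the unit sphere at pairwise distance at least $4\sqrt\varepsilon$. For one of them, $s$, let $F$ be a $j$-flat through $-s$ orthogonal to $s$. The distance from $s$ to $F$ is 2. The distance from any other input point $x$ is at most
$$\|x+s\|=\sqrt{4-\|x-s\|^2}\le2(1-2\varepsilon).$$
So every $\varepsilon$-coreset contains $s$.

**Centers.** Take a grid of spacing $C\varepsilon$ in $[0,1]^d$. Let $u_0,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_i\langle u_i,y\rangle\ge\|y\|/d$ for all $y$. For a grid point $s$, place centers at $s+d^{3/2}u_i$, and place any further centers far away. Then $f(s)^2=d^3$, while every other grid point $x$ has
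$$f(x)^2\le d^3-2\sqrt d\,\|x-s\|+\|x-s\|^2\le d^3-\sqrt d\,C\varepsilon .$$
For a large constant $C$, this gives $f(x)\le(1-2\varepsilon)f(s)$. So every $\varepsilon$-coreset contains all $\Omega(\varepsilon^{-d})$ grid points.

In both constructions, $(1\pm\varepsilon)$-approximate costs distinguish all subsets of the point set. The same bounds therefore hold for the number of bits in any kind of summary.

**Lines in the plane.** Bourgain, Lindenstrauss and Milman [7] proved the following. If $y_1,\dots,y_N\in\mathbb R^3$ satisfy $\sum_i|\langle z,y_i\rangle|\in(1\pm\varepsilon)\|z\|$ for all $z$, then $N=\Omega(\varepsilon^{-4/5})$.

By discretizing the uniform measure on the open upper hemisphere, choose finitely many points $s\in\mathbb R^2$ and weights $a_s>0$ with $\sum_sa_s|\langle z,\hat s\rangle|\in(1\pm\varepsilon)\|z\|$ for all $z$. Give $s$ the existential probability $p_s=\theta a_s$, where $\theta$ is chosen so that the total probability is $\varepsilon$. The distance to a line is $|\langle z,\hat s\rangle|$, where $z=(u,b)$ and $\|u\|=1$.

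Let $q$ be an $\varepsilon$-coreset for lines. As a line moves to infinity, its cost divided by its distance from the origin tends to the probability that some atom is realized. This probability is therefore at most $2\varepsilon$ under $q$, and so $\sum_sq_s=O(\varepsilon)$. Applying (2) to both instances gives
$$\sum_s\frac{q_s}{\theta}\,|\langle z,\hat s\rangle|\in(1\pm O(\varepsilon))\,\|z\|$$
whenever $\|u\|=1$. By homogeneity and continuity, this holds for all $z\in\mathbb R^3$. Hence $q$ has $\Omega(\varepsilon^{-4/5})$ atoms. This completes the proofs of Theorems 3 and 4. ∎
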